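# Optimal Multi-Agent Online Coordination Beyond Total Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

For multi-agent online coordination (MA-OC) with monotone submodular objectives, the policy-based continuous extension of Zhang et al. [1] yields the ratio $1-c/e$, where $c$ is the total curvature. The extension depends only on joint actions that can be played, whereas $c$ is determined by infeasible sets. We ask which ratio is achievable in terms of the curvature $b\le c$ of the extension itself, and we determine it for every pair $(b,c)$:

$$\rho(b,c)=1-\frac{b\,e^{\sigma-1}}{1+\sigma},\qquad\text{where}\quad 4+\frac{\sigma^2}{1+\sigma}-\sqrt{1-\sigma^2}=\min\Big\{\frac{3c}{b},\frac92\Big\},\quad \sigma\in[0,1].$$

This ratio equals $1-b/2$ for $b\le 2c/3$, and it strictly exceeds $1-c/e$ whenever $b<c$. A new surrogate function attains it online, with square-root dynamic regret on any connected network. Exceeding it by a constant requires exponentially many value queries, even offline. The same threshold holds under a cardinality constraint.

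## 1 Introduction

In tasks such as target tracking and area monitoring, a team repeatedly picks one action per agent and receives a reward with diminishing returns. Guarantees for this problem are usually stated through the total curvature $c$. They have improved from $1/(1+c)$ [6] to $(1-e^{-c})/c$ [7] and then to $1-c/e$ [1], which is optimal as a function of $c$ alone [3].

However, $c$ compares the value of an action in isolation with its value after *all* other actions have been taken, including those of the same agent. Giving one agent a redundant copy of a useful action forces $c=1$ without changing the coordination problem. The policy-based extension of [1] is insensitive to this, because it never evaluates two actions of one agent together. It has a curvature $b$ of its own, which can be far smaller than $c$. This suggests a first question:

> **Q1:** *Does the ratio $1-c/e$ remain achievable when $c$ is replaced by the curvature $b$ of the policy-based extension?*

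We show that it does not. A small $b$ nevertheless helps, which leads to a second question:

> **Q2:** *What is the optimal ratio as a function of $b$ and $c$, and which surrogate function attains it?*

Our contributions are as follows.

- We construct a surrogate whose stationary points have ratio $\rho(b,c)$. Its weight is constant for $b\le 2c/3$. Above that point it has three pieces, and it becomes the usual weight $e^{z-1}$ at $b=c$.
- We give a decentralized algorithm, **MA-CPL**, with square-root dynamic $\rho(b,c)$-regret. It uses one communication per round and two marginal queries per action, all on feasible sets.
- We prove a matching lower bound for every $(b,c)$, against algorithms that may query arbitrary sets.
- We give a parameter-free variant, which is optimal for a locally computable curvature whenever that curvature is at most $1/2$.

**Related Work.** Appendix A reviews the literature and credits the techniques we borrow. Table 1 compares the guarantees.

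*Table 1: Curvature-dependent guarantees.*

| Method | Assumption | Online | Approx. | Optimal for the assumption |
|---|---|---|---|---|
| OSG [6] | $c$ | yes | $1/(1+c)$ | no |
| MA-OSMA [7] | $c$ | yes | $(1-e^{-c})/c$ | at $c=1$ |
| MA-SPL [1] | $c$ | yes | $1-c/e$ | yes [3] |
| Greedy [4] | $b$, and an extension with total curvature $b$ exists | no | $1/(1+b)$ | no |
| **MA-CPL** | $b$ and $c$ | yes | $\rho(b,c)$ | **yes** |
| **MA-CPL**, parameter-free | $\hat b$ (Definition 1) | yes | $1-\hat b/2$ | **for $\hat b\le1/2$** |

## 2 Problem Setup

There are $n$ agents on a connected graph $G$ of diameter $d(G)$. Agent $i$ owns a set $\mathcal V_i$ of $\kappa_i$ actions. These sets are disjoint, their union is $\mathcal V$, and $\kappa=|\mathcal V|$. A set is *feasible* if it contains at most one action of each agent.

A sequence of objectives $f_1,\dots,f_T:2^{\mathcal V}\to\mathbb R_+$ is fixed in advance and hidden from the agents. In round $t$ they play a feasible set $S_t$. Afterwards agent $i$ may query marginals $f_t(v|S)$ for $v\in\mathcal V_i$ and talk to its neighbors.

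**Dynamic $\rho$-Regret.** For feasible comparators $O_1,\dots,O_T$, such as the maximizers of the $f_t$, let

$$R_\rho(T)=\rho\sum_t f_t(O_t)-\sum_t f_t(S_t),\qquad \mathcal P_T=\sum_{t\ge2}|O_t\triangle O_{t-1}|.$$

## 3 Preliminaries

**Notations.** We write $f(v|S)=f(S\cup\{v\})-f(S)$ and $f(v)=f(\{v\})$. For a vector $\ell\in\mathbb R^{\mathcal V}$, we write $\ell(S)=\sum_{v\in S}\ell(v)$. Let $M=\max_{t,v}f_t(v)$.

**Submodularity and Total Curvature.** Every objective is normalized, monotone and submodular on $2^{\mathcal V}$. That is, $f(\emptyset)=0$, and $f(v|S)$ is nonnegative and nonincreasing in $S$. It has *total curvature* at most $c$ if $f(v|S)\ge(1-c)f(v)$ for all $v\notin S$.

**Policy-based Extension [1].** Let $\Delta_i=\{\pi_i\in\mathbb R_+^{\mathcal V_i}:\|\pi_i\|_1\le1\}$ and $\Pi=\prod_i\Delta_i$. Under $\pi\in\Pi$, each agent independently draws $a_i=v$ with probability $\pi_i(v)$ and otherwise stays idle. An idle action adds nothing to a set. The extension is $F(\pi)=\mathbb E f(\{a_1,\dots,a_n\})$. It is affine in each $\pi_i$, and

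$$\partial_vF(\pi)=\mathbb E f\big(v\,\big|\,\{a_j:j\ne i\}\big),\qquad v\in\mathcal V_i.\tag{1}$$

## 4 Curvature of the Policy-based Extension

### 4.1 Policy Curvature

**Definition 1.** An objective has *policy curvature* at most $b$ if $\nabla F(\pi)\ge(1-b)\nabla F(\mathbf 0)$ for all $\pi\in\Pi$. It has *inter-agent curvature* at most $\hat b$ if $f(v|\mathcal V\setminus\mathcal V_i)\ge(1-\hat b)f(v)$ for all $i$ and all $v\in\mathcal V_i$. For $0<b\le c\le1$, the class $\mathcal F(b,c)$ consists of the objectives with policy curvature at most $b$ and total curvature at most $c$.

**Remark 1.** By (1), the first condition says that $f(v|S)\ge(1-b)f(v)$ whenever $v\notin S$ and $S\cup\{v\}$ is feasible. It therefore coincides with the *partial curvature* of Liu, Chong and Pezeshki [4]. The smallest valid parameters satisfy $b\le\hat b\le c$. Taking $c=1$ leaves only the assumption on $b$.

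**Definition 2.** The function

$$\theta(\sigma)=\frac{3}{4+\frac{\sigma^2}{1+\sigma}-\sqrt{1-\sigma^2}}$$

decreases strictly from $1$ to $2/3$ on $[0,1]$. Let $\sigma(b,c)$ be the solution of $\theta(\sigma)=\max\{b/c,2/3\}$, and with this $\sigma$ put

$$\rho(b,c)=1-\frac{b\,e^{\sigma-1}}{1+\sigma}.$$

**Remark 2.** We have $\rho(c,c)=1-c/e$, and $\rho(b,c)=1-b/2$ for $b\le2c/3$. Appendix C.3 shows that

$$1-c/e<\rho(b,c)<1-b/e\qquad\text{whenever } 0<b<c.\tag{2}$$

**Remark 3.** The improvement can be large. Suppose that each action independently detects each target in its range with probability $0.2$, and that $f$ is the expected number of detected targets. If each target is in range of at most two agents, then $b\le0.2$ and $\rho\ge0.9$. If some agent has 24 actions covering the same nonempty set of targets, then $c\ge1-0.8^{23}$ and $1-c/e<0.635$.

### 4.2 Interpolating between a Policy and a Joint Action

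Fix $\pi\in\Pi$ and a feasible set $O$. Let $o_i$ be the action of agent $i$ in $O$, possibly idle. Draw $a_i\sim\pi_i$ and uniform variables $U_i\in[0,1]$, all independently, and define on $[0,1]^2$

$$\Psi(x,y)=\mathbb E f\big(\{o_i:U_i>1-x\}\cup\{a_i:U_i\le y\}\big).$$

The random set is feasible when $x+y\le1$, so policy curvature applies on that triangle. Subscripts denote partial derivatives. On the line $x+y=1$ they are taken from the feasible side.

**Theorem 1 (Proof in Appendix B).** *The function $\Psi$ is continuous, and it is a polynomial on each side of the line $x+y=1$. Moreover:*

**1)** *$\Psi_x$ and $\Psi_y$ are nonnegative and nonincreasing in both variables;*

**2)** *$\Psi(1,0)=f(O)$, $\Psi(0,y)=F(y\pi)$ and $\Psi_x(0,y)=\langle\mathbf 1_O,\nabla F(y\pi)\rangle$;*

**3)** *if $\ell\le\nabla F$ throughout $\Pi$, then $\Psi_y(x,y)\ge\langle\ell,\pi\rangle$ for $x+y\le1$.*

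## 5 Multi-Agent Policy Learning

### 5.1 Surrogate Functions and Their Stationary Points

For $\sigma\in[0,1)$, put

$$r=\sqrt{1-\sigma^2},\qquad u=1-r,\qquad q=\sqrt{\tfrac{1-\sigma}{1+\sigma}}.$$

For $\xi\in[q,1]$, put

$$x(\xi)=\frac{r(1+\xi^2)}{2\xi},\qquad y_1(\xi)=1-x(\xi),\qquad y_2(\xi)=1-r\xi.\tag{3}$$

As $\xi$ goes from $q$ to $1$, $x$ falls from $1$ to $r$, $y_1$ rises from $0$ to $u$, and $y_2$ falls from $\sigma$ to $u$.

**Definition 3.** For $\sigma\in[0,1)$, let

$$w_1(\xi)=\frac{1+3\xi^2+2\xi^3}{(1+\xi^2)^2},\qquad w_2(\xi)=\frac{2+3\xi+\xi^3}{(1+\xi^2)^2},\qquad C=\frac{e^{\sigma-1}}{w_2(q)}.$$

Define a continuous positive weight $w$ on $[0,1]$ by

$$w(y_1(\xi))=Cw_1(\xi),\qquad w(y_2(\xi))=Cw_2(\xi),\qquad w(z)=e^{z-1}\ \text{ for } z\in[\sigma,1].$$

Set $\omega=w(0)$ and $\nu=w(0)-rw(u)$. For $\sigma=1$, set $w\equiv\frac12$ and $\omega=\nu=\frac12$.

**Theorem 2 (Proof in Appendix C).** *Let $\pi\in\Pi$ and let $O$ be feasible.*

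**1)** *For every $\sigma\in[0,1]$ and every vector $\ell$ with $\ell\le\nabla F$ throughout $\Pi$,*

$$\Big\langle\mathbf 1_O-\pi,\ \int_0^1w(z)\nabla F(z\pi)\,dz+\nu\ell\Big\rangle\ge(1-\omega)f(O)+\nu\,\ell(O)-F(\pi).$$

**2)** *Let $f\in\mathcal F(b,c)$, $\sigma=\sigma(b,c)$ and $\mu=(1-c)\big(1-\int_0^1w\big)+(c-b)\nu$. With $\lambda(v)=\mu f(v)$, the surrogate*

$$F^s(\pi)=\int_0^1\frac{w(z)}zF(z\pi)\,dz+\langle\lambda,\pi\rangle$$

*satisfies, for $\rho=\rho(b,c)$,*

$$\langle\mathbf 1_O-\pi,\nabla F^s(\pi)\rangle\ge\rho f(O)-F(\pi).\tag{4}$$

**3)** *With $w\equiv\frac12$ and $\lambda(v)=\frac12f(v|\mathcal V\setminus\mathcal V_i)$ for $v\in\mathcal V_i$, inequality (4) holds for $\rho=1-\hat b/2$.*

**Remark 4.** At a stationary point of $F^s$ over $\Pi$, the left side of (4) is nonpositive, so $F(\pi)\ge\rho f(O)$. The surrogate in part 3 needs no knowledge of any curvature.

### 5.2 Policy Learning with the New Surrogates

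MA-CPL follows the projected-ascent scheme of MA-SPL [1]. It uses either surrogate of Theorem 2, and it relays policies instead of averaging them.

**Algorithm 1: Multi-Agent Curvature-aware Policy Learning (MA-CPL).** All policies start at $\mathbf 0$. Agent $i$ keeps a table with a time-stamped copy $\hat\pi_{i,j}$ of each policy $\pi_j$. In round $t$, agent $i$ does the following.

1. Play $a_i\sim\pi_i(t)$. If the draw is idle, play any action.
2. Draw $z$ uniformly from $[0,1]$. Form a set $S$ by drawing independently from $z\hat\pi_{i,j}$ for each $j\ne i$.
3. Set $\mathbf d_i(t)(v)=w(z)f_t(v|S)+\lambda_t(v)$ for $v\in\mathcal V_i$, where $\lambda_t$ is the linear term for $f_t$.
4. Let $\pi_i(t+1)$ be the Euclidean projection of $\pi_i(t)+\eta\,\mathbf d_i(t)$ onto $\Delta_i$.
5. Enter $\pi_i(t+1)$ in the table, exchange tables with the neighbors, and keep the newest copy of each policy.

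**Theorem 3 (Proof in Appendix D).** *Let $B=24M$, $\Xi=\kappa B^2(1+4n\,d(G))$ and $\eta=\sqrt{(n+\mathcal P_T)/(\Xi T)}$. Then*

$$\mathbb E R_\rho(T)\le\sqrt{\Xi\,(n+\mathcal P_T)\,T}$$

*in each of the following cases:*

**1)** *all $f_t$ lie in $\mathcal F(b,c)$, the surrogate is that of Theorem 2(2), and $\rho=\rho(b,c)$;*

**2)** *all $f_t$ have inter-agent curvature at most $\hat b$, the surrogate is that of Theorem 2(3), and $\rho=1-\hat b/2$.*

**Remark 5.** For a fixed objective we can take $\mathcal P_T=0$, and $M\le\mathrm{OPT}$. The set played in a random round is then a $(\rho-\varepsilon)$-approximation in expectation after $\mathrm{poly}(\kappa,1/\varepsilon)$ rounds. Offline, $b$ and $c$ need not be known: since $\rho$ is continuous, one can try a grid of values and keep the best output.

## 6 Matching Lower Bounds

In this section an algorithm may be centralized and randomized, and it may query $f$ on any subset of $\mathcal V$. A played or returned set counts as one query, and a marginal counts as two.

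**Theorem 4 (Proof in Appendix E).** *Consider either*

**1)** *the class $\mathcal F(b,c)$, with $\rho=\rho(b,c)$; or*

**2)** *the class with inter-agent curvature at most $\hat b\le\frac12$, with $\rho=1-\hat b/2$.*

*For every $\varepsilon>0$ there are $K$ and $\delta>0$ such that the following holds for all large $n$. There is a random objective in the class, with $n$ agents and $K$ actions each, on which any algorithm making $m$ queries finds a feasible set of value above $(\rho+\varepsilon)\mathrm{OPT}$ with probability at most $me^{-\delta n}$.*

**Remark 6.** Repeating this objective in every round shows that no online algorithm with polynomially many queries per round has $(\rho+\varepsilon)$-regret $\mathrm{poly}(\kappa)\,MT^{1-\Omega(1)}$. Together with (2), this answers Q1 in the negative. Theorems 3 and 4 together answer Q2.

The formulation in Remark 1 defines $b$ for other constraints as well.

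**Theorem 5 (Proof in Appendix F).**

**1)** *Under a cardinality constraint, the optimal ratio for $\mathcal F(b,c)$ with polynomially many queries is $\rho(b,c)$, up to an arbitrarily small constant.*

**2)** *Under any matroid constraint, greedy with score $f(v|S)+(1-b)f(v)$ has ratio $1-b/2$. This is optimal for $b\le2c/3$.*

**Remark 7.** For a cardinality constraint, Liu et al. [4] obtain $(1-e^{-b})/b$, provided that the feasible values extend to a function of total curvature $b$. Since $1-b/2<(1-e^{-b})/b$, no efficient algorithm achieves their bound for $0<b\le2/3$ without such a proviso.

## 7 Conclusion

We determined the approximation threshold of submodular coordination in terms of both policy curvature and total curvature. When $b\le 2c/3$, the optimal loss is $b/2$ and does not depend on $c$. Beyond that point, an explicit curve joins $b/2$ to the classical loss $c/e$. A decentralized online algorithm attains the whole curve.

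---

# Appendices

## A Literature Review

**Total Curvature.** Conforti and Cornuéjols [2] introduced $c$ and analyzed greedy in terms of it. Vondrák [8] obtained $(1-e^{-c})/c$ for matroids. He showed that this is optimal for curvature with respect to the optimum, a notion that still involves infeasible sets. Sviridenko, Vondrák and Ward [3] proved that $1-c/e$ is the threshold for total curvature, and online versions appear in [9, 1]. Their threshold is the case $b=c$ of ours. The recent preprint [10] restricts the *queries* to feasible sets while working with total curvature. We instead restrict the *curvature assumption*, and our lower bounds allow all queries.

**Curvature on Feasible Sets.** The closest earlier work is [4], which defines $b$ and derives the conditional greedy bounds in Table 1 and Remark 7. A constrained curvature of this kind is also used in resilient target tracking [5]. We know of no earlier determination of the optimal ratio in terms of $b$.

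**Techniques.** Surrogates that average over subsamples come from Filmus and Ward [11]; we use the gradient form of [12, 1]. Splitting off a linear part is from [3]. Passing from the optimum to the solution through feasible hybrids is the standard $k$-submodular argument [13, 14, 15]. Doubling the linear term in greedy appears in [16]. The ratio $1-b/2$ follows by combining these ideas. Hiding a planted optimum follows the symmetry-gap method [17], and the regret calculation follows [18]. The main new ingredients are the weight of Definition 3, the two-arc argument of Appendix C.1 and the hard objectives of Appendix E.

## B Proof of Theorem 1

Let $R_{-i}$ be the contribution of the agents other than $i$ to the random set defining $\Psi$.

For $x+y\le1$, agent $i$ contributes $o_i$, $a_i$ or nothing with probabilities $x$, $y$ and $1-x-y$. By independence, $\Psi$ is a polynomial there, and

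$$\Psi_x=\sum_i\mathbb E f(o_i|R_{-i}),\qquad\Psi_y=\sum_i\mathbb E f(a_i|R_{-i}).\tag{5}$$

For $x+y\ge1$, agent $i$ contributes only $o_i$, only $a_i$ or both with probabilities $1-y$, $1-x$ and $x+y-1$. The two laws agree on the line $x+y=1$. Above the line,

$$\Psi_x=\sum_i\mathbb E f(o_i|R_{-i}\cup\{a_i\}),\qquad\Psi_y=\sum_i\mathbb E f(a_i|R_{-i}\cup\{o_i\}).$$

The conditioning sets only grow with $x$ and $y$, including when the line is crossed. This proves part 1. Part 2 follows from (1) and (5). For part 3, the set $R_{-i}$ is feasible and avoids $\mathcal V_i$ when $x+y\le1$, so $f(v|R_{-i})\ge\ell(v)$ for all $v\in\mathcal V_i$. ∎

## C Proof of Theorem 2

### C.1 Proof of Part 1)

Let $g(y)=F(y\pi)$, $P(y)=\Psi_x(0,y)$ and $\Lambda=\langle\ell,\pi\rangle$. By Theorem 1(2), the claim is equivalent to

$$\int_0^1w\,(P-g')\,dy\ge(1-\omega)f(O)+\nu\Lambda-g(1).\tag{6}$$

**The case $\sigma=1$.** Theorem 1 gives $\frac d{dy}\Psi(1-y,y)\ge\Lambda-P(y)$. Integrating yields $\int_0^1P\ge f(O)+\Lambda-g(1)$. Subtracting $\int_0^1 g'=g(1)$ and halving gives (6).

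**The case $\sigma<1$.** Define a positive function $X$ on $[0,1]$ by $X(y_1(\xi))=X(y_2(\xi))=x(\xi)$ and $X=1$ on $[\sigma,1]$. Put

$$J(y)=\Psi(X(y),y),\qquad Q(y)=\frac{J(y)-g(y)}{X(y)}.$$

Concavity of $\Psi$ in $x$ gives

$$\Psi_x(X(y),y)\le Q(y)\le P(y).\tag{7}$$

*Step 1: two differential inequalities.* A dot denotes $d/d\xi$. For $k=1,2$, let $J_k,Q_k,g_k$ be the values of $J,Q,g$ at $y_k(\xi)$, so that $J_k=g_k+xQ_k$. For $q<\xi<1$,

$$\dot x=-\frac{r(1-\xi^2)}{2\xi^2}<0,\qquad y_2-y_1=\frac{r(1-\xi^2)}{2\xi}>0.$$

The point $(x,y_1)$ lies on the line $x+y=1$. Hence (7) and Theorem 1(3) give

$$\dot J_1=\dot x(\Psi_x-\Psi_y)\ge\dot x(Q_1-\Lambda).\tag{8}$$

The point $(x,y_2)$ lies directly above it. Concavity in $y$ gives $\Psi_y(x,y_2)\le(J_2-J_1)/(y_2-y_1)$, so

$$\dot J_2=\dot x\Psi_x-r\Psi_y\ge\dot xQ_2-\frac{r(J_2-J_1)}{y_2-y_1}.\tag{9}$$

*Step 2: multipliers.* Define the nonnegative functions

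$$m_1=\frac{(1-\xi)(1+2\xi+3\xi^2)}{(1+\xi)(1+\xi^2)^2},\qquad m_2=\frac{\xi(1-\xi)(3+2\xi+\xi^2)}{(1+\xi)(1+\xi^2)^2}.$$

They satisfy four identities. In each line, the first two expressions both expand to the third.

$$
\begin{aligned}
\text{(a)}\quad& m_1+m_2=w_2-w_1=\frac{(1-\xi)(1+4\xi+\xi^2)}{(1+\xi^2)^2},\\
\text{(b)}\quad& m_1\dot x=\frac{d(xw_1)}{d\xi}=-\frac{r(1-4\xi^3+3\xi^4)}{2\xi^2(1+\xi^2)^2},\\
\text{(c)}\quad& -m_2\dot x=x\dot w_2+rw_2=\frac{r(3-4\xi+\xi^4)}{2\xi(1+\xi^2)^2},\\
\text{(d)}\quad& \frac{rm_2}{y_2-y_1}=\dot m_2-\dot w_2=\frac{2\xi^2(3+2\xi+\xi^2)}{(1+\xi)^2(1+\xi^2)^2}.
\end{aligned}
$$

To check (c) and (d), use

$$\dot w_2=\frac{3-8\xi-6\xi^2-\xi^4}{(1+\xi^2)^3},\qquad w_2-m_2=2-\frac{2\xi^3}{(1+\xi)(1+\xi^2)}.$$

Identity (b) gives $\nu=C\int_q^1m_1|\dot x|\,d\xi\ge0$. It also gives $w'(y_1)=C(w_1-m_1)/x$, which is bounded. As $w$ is smooth on its other two pieces, it is Lipschitz on $[0,1]$.

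*Step 3: combining.* Differentiate $m_1J_1+m_2J_2$ and apply (8) and (9). By (d), the resulting coefficient of $J_2$ is $\dot w_2$. By (a) and (d), the coefficient of $J_1$ is $-\dot w_1$. Therefore

$$
\begin{aligned}
\frac{d}{d\xi}(m_1J_1+m_2J_2)&\ge\dot w_2J_2-\dot w_1J_1+m_1\dot x(Q_1-\Lambda)+m_2\dot xQ_2\\
&=(\dot w_2g_2+\dot y_2w_2Q_2)-(\dot w_1g_1+\dot y_1w_1Q_1)-\Lambda\,m_1\dot x.
\end{aligned}
$$

The equality uses $J_k=g_k+xQ_k$, identities (b) and (c), $\dot y_1=-\dot x$ and $\dot y_2=-r$.

Multiply by $C$ and integrate over $[q,1]$. Both multipliers vanish at $\xi=1$. Since $y_1$ runs from $0$ to $u$ and $y_2$ runs from $\sigma$ to $u$, we obtain

$$\int_0^\sigma(w'g+wQ)\,dy\ge C\big(m_1(q)J(0)+m_2(q)J(\sigma)\big)+\nu\Lambda.$$

Here $J(0)=f(O)$ and $J(\sigma)=\Psi(1,\sigma)\ge f(O)$. By (a), the right side is at least $(w(\sigma)-\omega)f(O)+\nu\Lambda$. For $\sigma=0$, all of these quantities are zero.

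On $[\sigma,1]$ we have $w'=w$ and $X=1$, so $w'g+wQ=w'J\ge w'f(O)$. Adding the two ranges and using $Q\le P$ gives

$$\int_0^1(w'g+wP)\,dy\ge(1-\omega)f(O)+\nu\Lambda.$$

Finally, $\int_0^1w'g=g(1)-\int_0^1wg'$, because $w(1)=1$ and $g(0)=0$. This proves (6). ∎

### C.2 Proof of Part 2) and Part 3)

Let $\mathbf f=\nabla F(\mathbf 0)$ be the vector of singleton values. The function $\tilde f(S)=f(S)-(1-c)\mathbf f(S)$ is normalized, monotone and submodular. The gradient of its extension is at least $\ell=(c-b)\mathbf f$ on $\Pi$.

Apply part 1 to $\tilde f$ and $\ell$, and add $(1-c)\langle\mathbf 1_O-\pi,\mathbf f\rangle$ to both sides. Since $\mathbf f(O)\ge f(O)$ and $\omega,\nu\ge0$,

$$
\begin{aligned}
\langle\mathbf 1_O-\pi,\nabla F^s(\pi)\rangle+F(\pi)&\ge(1-\omega)f(O)+\big(\omega(1-c)+\nu(c-b)\big)\mathbf f(O)\\
&\ge\big(1-[c\omega-(c-b)\nu]\big)f(O).
\end{aligned}
$$

It remains to show that the bracket equals $be^{\sigma-1}/(1+\sigma)$. For $\sigma=1$, both equal $b/2$.

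For $\sigma<1$ we have $b/c=\theta(\sigma)=:\theta$. With $E=9-4q+6q^2+q^4$, substituting $\sigma=\frac{1-q^2}{1+q^2}$ gives

$$r=\frac{2q}{1+q^2},\qquad 1+\sigma=\frac2{1+q^2},\qquad\theta=\frac{6(1+q^2)}E,\qquad1-\theta=\frac{3-4q+q^4}E.$$

Using $w(0)=Cw_1(q)$ and $w(u)=3C/2$, we get

$$
\begin{aligned}
\omega-(1-\theta)\nu&=\theta w(0)+(1-\theta)rw(u)\\
&=C\,\frac{6(1+3q^2+2q^3)+3q(3-4q+q^4)}{E(1+q^2)}\\
&=\frac{3C(2+3q+q^3)}E=\frac{3(1+q^2)^2e^{\sigma-1}}E=\frac{\theta e^{\sigma-1}}{1+\sigma}.
\end{aligned}
$$

Multiplying by $c$ proves part 2.

For part 3, apply part 1 with $\sigma=1$ and $\ell(v)=f(v|\mathcal V\setminus\mathcal V_i)$. By (1) and submodularity, $\ell\le\nabla F$. Also $\ell(O)\ge(1-\hat b)f(O)$. ∎

### C.3 Proof of Inequality (2)

If $b<c$, then $\sigma>0$. The upper bound follows from $e^\sigma>1+\sigma$.

For the lower bound, use $\sqrt{1-\sigma^2}\le1-\sigma^2/2-\sigma^4/8$ to get

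$$\frac{3(1+\sigma)}{\theta(\sigma)}\ge(1+\sigma)\Big(3+\frac{\sigma^2}2+\frac{\sigma^4}8\Big)+\sigma^2=3\sum_{k=0}^4\frac{\sigma^k}{k!}+\frac{\sigma^5}8>3e^\sigma.$$

The last step holds because $3(e-\frac{65}{24})<\frac18$. Since $b\le c\,\theta(\sigma)$, we conclude that $be^\sigma/(1+\sigma)<c$. ∎

## D Convergence Analysis of MA-CPL

On $[0,1]$ we have $w_1\le w_2$ and $\frac12\le w_2\le6$. Hence $w\le12$ and $|\mu|\le12$, and every coordinate of $\mathbf d(t)$ is at most $B$ in absolute value. Projection is nonexpansive, so

$$\|\pi_j(t+1)-\pi_j(t)\|_1\le\eta\kappa_jB.$$

Every stored copy is at most $d(G)$ rounds old. The laws of $S$ under the stored and the current policies therefore differ in total variation by at most $\eta\kappa Bd(G)$. Marginals lie in $[0,M]$, so by (1),

$$\big\|\mathbb E[\mathbf d(t)\mid\text{past}]-\nabla F_t^s(\pi(t))\big\|_\infty\le\eta\kappa B^2d(G).$$

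Monotonicity gives $\mathbb E[f_t(S_t)\mid\text{past}]\ge F_t(\pi(t))$. Using (4) and $\|\mathbf 1_{O_t}-\pi(t)\|_1\le2n$, we get

$$\mathbb ER_\rho(T)\le\mathbb E\sum_t\langle\mathbf 1_{O_t}-\pi(t),\mathbf d(t)\rangle+2n\eta\kappa B^2d(G)T.$$

Nonexpansiveness also gives

$$\langle\mathbf 1_{O_t}-\pi(t),\mathbf d(t)\rangle\le\frac{\|\pi(t)-\mathbf 1_{O_t}\|_2^2-\|\pi(t+1)-\mathbf 1_{O_t}\|_2^2}{2\eta}+\frac{\eta\kappa B^2}2.$$

The initial squared distance is at most $n$. Replacing $O_{t-1}$ by $O_t$ changes a squared distance by at most $|O_t\triangle O_{t-1}|$. Summing over $t$,

$$\mathbb ER_\rho(T)\le\frac{n+\mathcal P_T}{2\eta}+\frac{\eta\,\Xi T}2.$$

The stated $\eta$ gives Theorem 3. ∎

## E Proof of Theorem 4

### E.1 A Worst-Case Surface

**Lemma 1.** *Let $\sigma\in[0,1)$, $\theta=\theta(\sigma)$ and $\zeta=\theta e^{\sigma-1}/(1+\sigma)$. There is a continuous, piecewise $C^1$ function $\Psi^*$ on $[0,1]\times[0,\infty)$, with $\Psi^*(0,0)=0$, such that:*

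**i)** *both partial derivatives lie in $[0,1]$ and are nonincreasing in both variables;*

**ii)** *both are at least $1-\theta$ for $x+y<1$;*

**iii)** *they are equal on the line $x=0$;*

**iv)** *$\Psi^*(1,y)=1$ for all $y$, and $\Psi^*(x,y)=1-(1-x)\zeta e^{1-y}$ for $y\ge\sigma$.*

*Proof.* Define the continuous nonincreasing function

$$p(y)=\begin{cases}\theta,&0\le y\le u,\\[2pt] \frac\theta2\big(1+\frac{(1-y)^2}{r^2}\big),&u\le y\le\sigma,\\[2pt] \frac\theta{1+\sigma}e^{\sigma-y},&y\ge\sigma.\end{cases}$$

Let $h(y)=\int_y^\infty p$, $g(y)=\int_0^yh$ and $H(x,y)=g(y)+xh(y)$. By Definition 2,

$$h(0)=\theta\Big(u+\frac{\sigma-u}2+\frac{r^3-(1-\sigma)^3}{6r^2}+\frac1{1+\sigma}\Big)=\frac\theta3\Big(4+\frac{\sigma^2}{1+\sigma}-r\Big)=1.$$

Define the increasing function $Y:[r,1]\to[u,\sigma]$ by $Y(x(\xi))=y_2(\xi)$. Let

$$\Omega=\{(x,y):r\le x\le1,\ 1-x\le y\le Y(x)\}$$

be the region between the two arcs of Appendix C.1. At $Y=Y(x)$ we have $p(Y)=\frac\theta2(1+\xi^2)$ and $p'(Y)=-\theta\xi/r$. So (3) gives

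$$p(Y)+xp'(Y)=0,\qquad p(Y)\,(Y-1+2x)=\theta x.\tag{10}$$

Set $\Psi^*=H$ outside $\Omega$. Inside $\Omega$, use the tangent to $H$ in the $y$-direction at the upper edge:

$$\Psi^*(x,y)=H(x,Y)+k(x)(y-Y),\qquad k(x)=H_y(x,Y)=h(Y)-xp(Y).$$

By (10), $k'(x)=-p(Y)$. Hence, inside $\Omega$,

$$\Psi^*_x=h(Y)+p(Y)(Y-y),\qquad\Psi^*_y=k(x).\tag{11}$$

*The edges.* On the upper edge $y=Y(x)$, the value and the gradient agree with those of $H$.

On the lower edge $y=1-x\le u$, equations (10) and (11) give $\Psi^*_x-\Psi^*_y=\theta x=H_x-H_y$. The two formulas agree at the corner $(r,u)$, so they agree along this whole edge. On this edge, $H_y=1-\theta=k(r)\ge k(x)$. Both partial derivatives therefore drop by the same nonnegative amount when $\Omega$ is entered through it.

*The interiors.* Inside $\Omega$, equation (11) gives

$$\Psi^*_{yy}=0,\qquad\Psi^*_{xy}=-p(Y)\le0,\qquad\Psi^*_{xx}=p'(Y)(Y-y)Y'\le0.$$

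Outside $\Omega$, we have $H_{xx}=0$, $H_{xy}=-p\le0$ and $H_{yy}=-p-xp'$. The last quantity is nonpositive in each range:

- For $y<u$ it equals $-\theta$.
- For $y=y_2(\xi)\in(u,\sigma)$ it equals $p'(y)(x(\xi)-x)$ by (10), and being outside $\Omega$ means $x<x(\xi)$.
- For $y>\sigma$ it equals $-(1-x)p$.

Thus both partial derivatives are nonincreasing along every horizontal and vertical line.

*The four properties.* We have $\Psi^*(1,0)=h(0)=1$. Since $h=p$ on $[\sigma,\infty)$, we get $k(1)=0$ and $H_y(1,y)=0$ for $y\ge\sigma$. Hence $\Psi^*(1,\cdot)\equiv1$ and $g=1-h$ on $[\sigma,\infty)$, which proves iv).

The partial derivatives equal $1$ at the origin and are nonnegative for $y>\sigma$. With the monotonicity shown above, this proves i). Both equal $h(y)$ at $x=0$, which proves iii).

For $x+y<1$ we have $H_x\ge H_y\ge h(y)-(1-y)p(y)$. The last expression equals $1-\theta$ at $y=0$ and has derivative $-(1-y)p'\ge0$. This proves ii). ∎

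### E.2 Proof of Part 1)

Take any $\sigma\in[0,1)$ with $\theta=\theta(\sigma)\ge b/c$, and put $\beta=b/\theta\le c$. Fix a small $\epsilon>0$, and let $L=2+\ln(1/\epsilon)$ and $K=\lceil2L/\epsilon\rceil$. Choose $O=\{o_1,\dots,o_n\}$ by drawing each $o_i$ uniformly and independently from $\mathcal V_i$. Define

$$\tilde\Psi(x,y)=\Psi^*\big((x-\epsilon)_+,\ y+\min\{x,\epsilon\}\big),\qquad\Gamma=1-\epsilon\zeta,$$

$$f_O(S)=(1-\beta)\frac{|S|}n+\beta\min\Big\{\Gamma,\ \tilde\Psi\Big(\frac{|S\cap O|}n,\frac{|S\setminus O|}n\Big)\Big\}.$$

*The objective lies in $\mathcal F(b,c)$.* The substitution inside $\Psi^*$ preserves both the coordinatewise order and the sum $x+y$. By iii), the gradient of $\tilde\Psi$ equals the gradient of $\Psi^*$ at the substituted point. So $\tilde\Psi$ inherits i) and ii).

Each marginal of the corresponding set function is the integral of a partial derivative over a segment of length $1/n$. That set function is therefore monotone and submodular, with marginals at most $1/n$. Truncation at $\Gamma$ preserves these properties. Hence $f_O$ is submodular with all marginals in $[(1-\beta)/n,1/n]$, and its total curvature is at most $c$.

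If $|S|\le n$, the substituted point $(x',y')$ satisfies $x'\le1-\epsilon$ and $y'\le1$. By i) and iv),

$$\Psi^*(x',y')\le\Psi^*(1,y')-\epsilon\,\Psi^*_x(1,1)=\Gamma.$$

The truncation is thus inactive on these sets. By ii), for $|S|<n$ and $v\notin S$,

$$f_O(v|S)\ge\frac{1-\beta\theta}n=\frac{1-b}n.$$

So the policy curvature is at most $b$. Also $f_O(O)\ge1-\epsilon$, because $\Psi^*(1-\epsilon,\epsilon)\ge\Psi^*(1,\epsilon)-\epsilon$.

*The optimum is hidden.* Consider the function

$$f^0(S)=(1-\beta)\frac{|S|}n+\beta\min\{\Gamma,\Psi^*(0,|S|/n)\},$$

which does not depend on $O$. Fix a set $S$.

- If $|S|\ge Ln$, then $|S\setminus O|/n\ge L-1$, and $\Psi^*(0,L-1)=\Gamma$ by iv). Both minima equal $\Gamma$, so $f_O(S)=f^0(S)$.
- If $|S|<Ln$, then $f_O(S)=f^0(S)$ unless $|S\cap O|>\epsilon n$. This count is a sum of $n$ independent indicators and has mean at most $\epsilon n/2$. By Hoeffding's inequality, the exception has probability at most $e^{-\epsilon^2n/2}$.

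Fix the algorithm's random bits and run it on $f^0$. With probability at least $1-me^{-\epsilon^2n/2}$, all of its queries have the same answers under $f_O$, and the two runs coincide. In that event, every queried set of size at most $n$ has value at most

$$1-\beta+\beta\,\Psi^*(0,1)=1-\beta\zeta=1-\frac{be^{\sigma-1}}{1+\sigma}.$$

If $b>2c/3$, take $\sigma=\sigma(b,c)$, so that this value is $\rho(b,c)$. If $b\le2c/3$, every $\sigma<1$ is allowed, and the value tends to $1-b/2$ as $\sigma\to1$. Since $\mathrm{OPT}\ge1-\epsilon$, taking $\epsilon$ small completes the proof. ∎

### E.3 Proof of Part 2)

Choose $O$ as before, with $K=\lceil2/\epsilon\rceil$, and let $j=\lceil\epsilon n\rceil$. For a set $S$, define:

- $N$, the number of agents with at least one action in $S$;
- $D$, the number of agents with at least two actions in $S$;
- $Z=\big(\#\{i:S\cap\mathcal V_i=\{o_i\}\}-j\big)_+$.

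Let

$$f_O(S)=N+\hat bD-\frac{\hat b}n\left[\binom N2+\binom D2-\binom Z2\right].$$

For $v\in\mathcal V_i\setminus S$, with $N,D,Z$ now evaluated on $S\setminus\mathcal V_i$, the marginals are:

| $S\cap\mathcal V_i$ | $f_O(v\mid S)$ |
|---|---|
| empty, with $v\ne o_i$ | $1-\hat bN/n$ |
| empty, with $v=o_i$ | $1-\hat b(N-Z)/n$ |
| one action other than $o_i$ | $\hat b(1-D/n)$ |
| $\{o_i\}$ | $\hat b(1-(D+Z)/n)$ |
| two or more actions | $0$ |

When one action is added to a set, $Z$ changes by at most one. It can rise only together with $N$, and it can fall only when $D$ rises. So $N$, $N-Z$, $D$ and $D+Z$ are nondecreasing, and all lie in $[0,n]$. Each row is therefore nonincreasing in $S$.

The first two rows lie in $[1-\hat b,1]$ and the next two lie in $[0,\hat b]$. Because $\hat b\le\frac12$, marginals also cannot increase when $S\cap\mathcal V_i$ grows. Thus $f_O$ is monotone and submodular, with inter-agent curvature at most $\hat b$.

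For a fixed $S$, the events $S\cap\mathcal V_i=\{o_i\}$ are independent, and each has probability at most $\epsilon/2$. So $Z=0$ except with probability $e^{-\epsilon^2n/2}$, and when $Z=0$ the value does not depend on $O$.

A feasible set with $Z=0$ has value at most $n-\hat b(n-1)/2$, whereas $f_O(O)\ge n-\hat bj$. The union bound of Appendix E.2, with $\epsilon$ small and $n$ large, completes the proof. ∎

## F Proof of Theorem 5

**1)** Let the constraint be $|S|\le n$. Appendix E.2 proves both the curvature bound and the value bound for all sets of size at most $n$, so the lower bound carries over.

For the algorithm, let $A(z)$ keep each element of $A$ independently with probability $z$, and put

$$\Phi(A)=\int_0^1\frac{w(z)}z\,\mathbb Ef(A(z))\,dz+\mu\sum_{v\in A}f(v).$$

Then $|\Phi|\le Bn$ on sets of size $n$. Given such a set $A$ and an optimal set $O$ of size $n$, pair their elements as $(a_i,o_i)$, with common elements paired with themselves. Regard each pair as the action set of one agent.

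The restricted objective lies in $\mathcal F(b,c)$. Its surrogate $F^s$ equals $\Phi$ at indicator vectors and is affine in each agent's policy. Thus (4) at $\pi=\mathbf 1_A$ reads

$$\sum_i\big[\Phi(A-a_i+o_i)-\Phi(A)\big]\ge\rho(b,c)f(O)-f(A).$$

By (1), the gain of any swap is the mean of a variable bounded by $2B$ that can be sampled with $O(1)$ queries. Polynomially many samples estimate all gains to within $\varepsilon M/(3n)$ with high probability.

Perform a swap whenever its estimate exceeds $2\varepsilon M/(3n)$. Each swap raises $\Phi$ by at least $\varepsilon M/(3n)$, so there are $O(n^2/\varepsilon)$ swaps. At termination every true gain is at most $\varepsilon M/n$. Since $M\le f(O)$, this gives $f(A)\ge(\rho(b,c)-\varepsilon)f(O)$.

**2)** Let $\ell(v)=(1-b)f(v)$, and let $A_j=\{a_1,\dots,a_j\}$ be the first $j$ greedy choices. Starting from an optimal base $B_0=O$, matroid exchange gives bases

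$$B_j=B_{j-1}-o_j+a_j\supseteq A_j,\qquad o_j\in B_{j-1}\setminus A_{j-1},$$

where $o_j=a_j$ if $a_j\in B_{j-1}$. The elements $o_j$ enumerate $O$, and each $o_j$ was available to greedy at step $j$. Therefore

$$f(B_j)-f(B_{j-1})\ge\ell(a_j)-f(o_j|A_{j-1})\ge\ell(o_j)-f(a_j|A_{j-1}).$$

The first inequality uses the curvature bound and submodularity, and the second uses the greedy rule. Summing over $j$ shows that the final base $A$ satisfies $2f(A)\ge f(O)+\ell(O)\ge(2-b)f(O)$. Optimality for $b\le2c/3$ follows from Theorem 4. ∎

## G Limitations

The online ratio $\rho(b,c)$ requires known upper bounds on $b$ and $c$. As in [1], the step size uses a bound on $\mathcal P_T$. The parameter-free variant is proved optimal only for $\hat b\le1/2$. For general matroids with $2c/3<b<c$, we prove that $\rho(b,c)$ cannot be exceeded but leave open whether it can be attained.
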